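# Comparing Co-Clusterings: How Row and Column Errors Combine

Claude

*Autonomous unpublished manuscript*

**Abstract**

The clustering error (CE) between two co-clusterings is defined by an optimal matching of their blocks. A commonly used alternative matches the row clusters and the column clusters separately, which gives a product formula in the two errors. We determine how these quantities are related. The product formula can overestimate CE, but never by more than a factor of 3/2. This constant is sharp and holds for arrays with any number of modes. For matrices we find the exact range of CE given the row and column errors, and we characterize the confusion matrices for which the product formula is always right. For $d$ modes we give a second formula, which determines the accuracy $1-\mathrm{CE}$ up to a polynomial factor. For $d$ identical modes the accuracy has exact order $\rho^d d^{-\kappa}$, with explicit $\rho$ and $\kappa$, and the possible values of $\kappa$ are dense in $[0,1/2]$. Finally, computing CE from the confusion matrices of the modes is #P-hard but admits a polynomial-time approximation scheme.

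**Keywords:** Co-clustering, Clustering error, Distance, Kronecker product, Assignment problem, Cluster validation

## 1 Introduction

### 1.1 Co-Clustering

A *co-clustering* of a data matrix consists of a partition of the rows and a partition of the columns [9]. Together they divide the matrix elements into rectangular *blocks*. More generally, a co-clustering of a $d$-way array has one partition for each of the $d$ index sets, or *modes*. Two co-clusterings can therefore be compared either mode by mode or as partitions of the set of elements.

### 1.2 Comparing Co-Clusterings

Patrikainen and Meilă [14] take the second view and apply ordinary clustering distances to the block partitions. They show that the Variation of Information is then the sum of its row and column values. For the clustering error they consider the expression

$$\epsilon_1+\epsilon_2-\epsilon_1\epsilon_2, \tag{1}$$

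where $\epsilon_1$ and $\epsilon_2$ are the row and column errors. Proposition 3 of [14] states that CE is at least (1), and its proof leaves equality undecided. That proof assumes that an optimal matching of blocks comes from a matching of rows and a matching of columns. The assumption can fail: CE is *at most* (1), and the inequality can be strict (Section 2.2).

Later work builds the assumption into the definition. The classification error of Lomet [13] permutes row labels and column labels separately, and it equals (1). Robert, Vasseur, and Brault [15] use this error as a benchmark, and they show that the confusion matrix of the blocks is the Kronecker product of the row and column confusion matrices.

We ask how much can be gained by matching the blocks freely. To our knowledge this question has not been studied.

### 1.3 Related Problems

Mathematically, the question concerns maximum weight matchings in Kronecker products. If the entries of square factors are added instead of multiplied, the optimal assignment decomposes over the factors [4]. With multiplied entries it does not.

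Some special cases of our asymptotic results are classical. For 0/1 matrices, the entropy functional of Section 4 is the two-factor case of Strassen's support functionals [17], which give the exponential rate in that case. Rank-one matrices lead to fixed-length source coding [5] and to the conversion of distributions [12]. Polynomial prefactors that depend on a degeneracy condition also appear in channel coding [1]. Our results cover arbitrary nonnegative matrices.

A close relative is the total variation distance between product distributions. It is #P-hard to compute [3] and has fully polynomial approximation schemes [7, 8]. Unlike CE, it is not determined up to a constant factor by the distances between the factors [2, 11].

### 1.4 Contributions of the Article

We prove sharp bounds on CE in terms of the errors of the modes (Theorems 1–3). They follow from a representation of every confusion matrix as a mixture of "stars". This representation rests on Egerváry's duality theorem [6] and is similar in spirit to the layer decomposition of [10]. Using the full confusion matrices, we then determine the accuracy up to a polynomial factor (Theorem 4), give criteria for the product formula to be exact (Theorem 5), and find the exact order of decay for identical modes (Theorem 6). We also prove a hardness result and give an approximation scheme (Theorem 7).

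### 1.5 Structure of the Article

Section 2 contains definitions and first examples. Section 3 uses only the errors of the modes, and Section 4 uses their confusion matrices. Section 5 treats computation, and Section 6 concludes. The proofs are in the appendices.

## 2 Clustering Error and Kronecker Products

### 2.1 Definitions

A *matching* in a nonnegative matrix $A=(a_{ij})$ is a set of entries with no two in the same row or column. Let $\nu(A)$ be the largest total weight of a matching. The function $\nu$ is convex, positively homogeneous, and additive over block diagonal sums. We use its two standard linear programming descriptions [6, 16]:

$$\nu(A)=\max\Big\{\sum_{i,j} a_{ij}z_{ij}: z\ge0,\ \text{all row and column sums of } z \text{ are at most }1\Big\}, \tag{2}$$

$$\nu(A)=\min\Big\{\sum_i u_i+\sum_j v_j: u,v\ge0,\ a_{ij}\le u_i+v_j\Big\}. \tag{3}$$

A *probability matrix* is a nonnegative matrix whose entries sum to 1. We always normalize confusion matrices in this way. They are then exactly the rational probability matrices without zero rows or columns.

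Consider two co-clusterings of a $d$-way array, each with at most $K$ clusters per mode. Let $A_k$ be their confusion matrix in mode $k$. The *accuracy* and the *error* of that mode are $\alpha_k=\nu(A_k)$ and $\epsilon_k=1-\alpha_k$. The blocks have confusion matrix $A_1\otimes\cdots\otimes A_d$, so the clustering error of [14] is

$$\mathrm{CE}=1-\gamma,\qquad \gamma=\nu(A_1\otimes\cdots\otimes A_d).$$

Matching each mode separately gives the *product formula*

$$\mathrm{CE}_\times=1-\alpha_1\cdots\alpha_d,$$

which is (1) when $d=2$. A product of matchings is a matching, so $\mathrm{CE}\le\mathrm{CE}_\times$.

### 2.2 Examples of Strict Inequality

**Example 1.** In a $2\times2$ data matrix, let one co-clustering separate only the rows and the other only the columns. Then $\epsilon_1=\epsilon_2=1/2$ and $\mathrm{CE}_\times=3/4$. However, each co-clustering has two blocks, and all four intersections have one element. Hence $\mathrm{CE}=1/2$.

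**Example 2.** The effect also occurs with equal numbers of clusters. Let

$$A_1=A_2^T=\frac17\begin{pmatrix}3&3\\0&1\end{pmatrix},\qquad A_1\otimes A_2=\frac1{49}\begin{pmatrix}\mathbf 9&0&9&0\\9&3&\mathbf 9&3\\0&0&3&0\\0&0&3&\mathbf 1\end{pmatrix}.$$

The best product matching has weight $16/49$. The matching in bold has weight $19/49$.

## 3 Bounds from the Errors of the Modes

### 3.1 A Universal Constant

The ratio in Example 1 is the worst possible, however many modes and clusters there are.

**Theorem 1.** *For all co-clusterings,*

$$\tfrac23\,\mathrm{CE}_\times\le \mathrm{CE}\le \mathrm{CE}_\times .$$

*Both constants are attained for every $d\ge2$.*

### 3.2 The Exact Range for Matrices

For two modes we can describe all possibilities. The answer depends on the position of the accuracies among the unit fractions $1,\frac12,\frac13,\dots$. For $\alpha,\beta\in(0,1]$, define

$$\Phi(\alpha,\beta)=\begin{cases}\frac1{n+1}+n(n+1)\big(\alpha-\frac1{n+1}\big)\big(\beta-\frac1{n+1}\big)&\text{if }\alpha,\beta\in\big[\frac1{n+1},\frac1n\big]\text{ for an integer }n\ge1,\\[3pt] \min(\alpha,\beta)&\text{otherwise.}\end{cases}$$

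**Theorem 2.** *Rational numbers $\alpha,\beta,\gamma\in(0,1]$ are the row, column, and block accuracies of some pair of co-clusterings of a matrix if and only if*

$$\alpha\beta\le\gamma\le\Phi(\alpha,\beta).$$

In particular, when both errors are at most $1/2$, the exact range is

$$\epsilon_1+\epsilon_2-2\epsilon_1\epsilon_2\ \le\ \mathrm{CE}\ \le\ \epsilon_1+\epsilon_2-\epsilon_1\epsilon_2 .$$

### 3.3 Decay of the Accuracy

With many modes CE is often close to 1, and the accuracy is more informative. Let $\psi$ be the piecewise linear function on $(0,1]$ that interpolates $\sqrt{\alpha}$ at the unit fractions. Thus $\psi(\alpha)\le\sqrt\alpha$, and $\psi(1-\epsilon)=1-(2-\sqrt2)\epsilon$ for $\epsilon\le1/2$.

**Theorem 3.** *For all co-clusterings,*

$$\prod_k\alpha_k\le\gamma\le\prod_k\psi(\alpha_k).$$

*The function $\psi$ is optimal: for each rational $\alpha\in(0,1]$ there is a confusion matrix $A$ with $\nu(A)=\alpha$ and $\nu(A^{\otimes d})^{1/d}\to\psi(\alpha)$.*

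## 4 Bounds from the Confusion Matrices

### 4.1 Interpolated Purity

By Theorem 3, the product formula can underestimate the accuracy by a factor exponential in $d$. We now give a formula that is always within a polynomial factor.

For $\theta\in[0,1]$, let $F_\theta(A)$ be the least $F$ for which there are probability vectors $p$ and $q$ with

$$a_{ij}\le F\,p_i^{\theta}q_j^{1-\theta}\quad\text{for all }i,j. \tag{4}$$

Here $0^0=1$. The endpoint values $F_1(A)=\sum_i\max_ja_{ij}$ and $F_0(A)=\sum_j\max_ia_{ij}$ are the two familiar *purities* of a pair of clusterings. Proposition 3 in Appendix 2 expresses $\log F_\theta(A)$ as a concave maximization problem and shows that it is convex and continuous in $\theta$.

**Theorem 4.** *Let $\rho=\min_{0\le\theta\le1}\prod_kF_\theta(A_k)$. Then*

$$\frac{\rho}{(5Kd)^4}\le\gamma\le\rho .$$

Up to this factor, the modes interact only through the single parameter $\theta$.

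### 4.2 When the Product Formula Is Exact

Pad $A$ with zeros to make it square, and place an optimal matching on the diagonal. Define

$$\Theta(A)=\{\theta\in[0,1]: a_{ij}\le a_{ii}^{\theta}a_{jj}^{1-\theta}\text{ for all }i,j\}.$$

We will see that this is the set where $F_\theta(A)=\nu(A)$. It is therefore a closed interval, possibly empty, and it does not depend on the chosen matching.

**Theorem 5.**

*(a) If $\Theta(A_1),\dots,\Theta(A_d)$ have a common point, then $\mathrm{CE}=\mathrm{CE}_\times$.*

*(b) If they have no common point and each mode is repeated $r$ times, then $(1-\mathrm{CE})/(1-\mathrm{CE}_\times)$ grows exponentially with $r$.*

*(c) We have $\nu(A\otimes B)=\nu(A)\nu(B)$ for every confusion matrix $B$ if and only if $a_{ij}\le\min(a_{ii},a_{jj})$ for all $i,j$.*

Part (c) explains the equality observed in Section 4.3.1 of [14]. The row confusion matrix of that example has rows proportional to $(3,1,0)$, $(0,2,1)$, $(0,0,1)$. Equality would therefore hold for any choice of column clusterings.

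### 4.3 Identical Modes

Let $A_k=A$ for all $k$. Fix a minimizer $\theta$ of $F_\theta(A)$, and write $\rho_A=F_\theta(A)$. If $0<\theta<1$, the optimal $p$ and $q$ in (4) are unique and positive (Proposition 3).

Call an entry *tight* if it satisfies (4) with equality for this optimal choice. Call $A$ *row-flat* if, within each row, all tight entries are equal. Define *column-flat* in the same way.

**Theorem 6.** *There are constants $c,C>0$, depending only on $A$, such that for all $d\ge1$*

$$c\,\rho_A^{\,d}\,d^{-\kappa}\le\nu(A^{\otimes d})\le C\,\rho_A^{\,d}\,d^{-\kappa}.$$

*If $\rho_A=\nu(A)$ or $\theta\in\{0,1\}$, then $\kappa=0$. Otherwise $\kappa$ is given by Table 1.*

| | Column-flat | Not column-flat |
|---|---|---|
| **Row-flat** | $1/2$ | $\theta/2$ |
| **Not row-flat** | $(1-\theta)/2$ | $0$ |

Table 1: The exponent $\kappa$ of the polynomial factor.

### 4.4 Examples of Decay Rates

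**Example 3.** Let $A$ have rows $\frac14(1,1,0)$, $\frac14(0,0,1)$, $\frac14(0,0,1)$. Then $F_\theta(A)=(2^\theta+2^{1-\theta})/4$, and $A$ is both row-flat and column-flat. The product formula gives accuracy $2^{-d}$, whereas the true accuracy has order $2^{-d/2}d^{-1/2}$.

**Example 4.** Let $A$ have rows $\frac1{12}(4,4)$, $\frac1{12}(1,1)$, $\frac1{12}(1,1)$. Then $\nu(A)=5/12\approx0.417$ and

$$F_\theta(A)=\tfrac1{12}\,(4^{1/\theta}+2)^\theta\,2^{1-\theta}.$$

The minimum occurs when $p\propto(4^{1/\theta},1,1)$ has entropy $\log2$, that is, when $4^{1/\theta}=c_0\approx6.81$. All entries are tight, and $A$ is row-flat but not column-flat. We obtain $\theta\approx0.723$, $\rho_A\approx0.487$, and $\kappa\approx0.361$.

Replacing 4 by a rational $c\in(1,c_0)$ and renormalizing gives $\kappa=\log c/(2\log c_0)$. These values are dense in $[0,1/2]$.

## 5 Computing the Clustering Error

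For fixed $d$, the Hungarian method can be applied to the Kronecker product. When $d$ grows, that matrix becomes exponentially large. Theorem 1 already gives a fast $3/2$-approximation, and the factor can be brought arbitrarily close to 1.

**Theorem 7.** *Suppose $A_1,\dots,A_d$ are given with entries written in binary.*

*(a) Computing CE is #P-hard, even for $K=2$.*

*(b) For every fixed $\eta>0$, CE can be approximated within relative error $\eta$ in deterministic polynomial time.*

## 6 Conclusion

Matching blocks and matching modes define different distances between co-clusterings. As an estimate of the error, the product formula is always within a factor of $3/2$. As an estimate of the accuracy, it can be exponentially wrong, and the interpolated purities give the correct rate.

Two questions remain open. We have not optimized the polynomial in Theorem 4; Example 3 shows that it must grow at least like $\sqrt d$. We also do not know whether the scheme in Theorem 7 can be made polynomial in $1/\eta$.

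## Appendix 1: Proofs for Section 3

A *row star of size $n$* is a matrix with exactly $n$ nonzero entries, all equal to $1/n$ and all in one row. A *column star* is defined similarly. A star of size 1 may be counted as either kind. A star of size $n$ has $\nu=1/n$.

**Proposition 1.** *(Star decomposition.) For every probability matrix $A$ there is a finitely supported random star $\Sigma$, of size $N$, such that $\mathbb E\,\Sigma=A$ and $\mathbb E[1/N]=\nu(A)$.*

*Proof.* Take optimal $u,v$ in (3). Put $a'_{ij}=\min(a_{ij},u_i)$ and $a''_{ij}=a_{ij}-a'_{ij}$, so that $a''_{ij}\le v_j$. Decompose each row of $A'$ and each column of $A''$ into level sets:

$$a'_{ij}=\int_0^{u_i}\mathbf 1[a'_{ij}>t]\,dt,\qquad a''_{ij}=\int_0^{v_j}\mathbf 1[a''_{ij}>t]\,dt .$$

This gives a finite sum $A=\sum_sw_sJ_s$ with $w_s>0$, where $J_s$ is the indicator matrix of $n_s\ge1$ entries in a single row or column. Moreover, $\sum_sw_s\le\sum_iu_i+\sum_jv_j=\nu(A)$.

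Since $\sum_sw_sn_s=1$, we may let $\Sigma=J_s/n_s$ with probability $w_sn_s$. Then $\mathbb E\,\Sigma=A$ and $\mathbb E[1/N]=\sum_sw_s\le\nu(A)$. Convexity of $\nu$ gives the reverse inequality. □

Choose such stars $\Sigma_k$ for the matrices $A_k$ independently, with sizes $N_k$. Let $U$ be the product of $1/N_k$ over the row stars, and let $V$ be the product over the column stars. The nonzero entries of $\bigotimes_k\Sigma_k$ form a rectangle with $1/V$ rows and $1/U$ columns, and they all equal $UV$. Its best matching has weight $\min(U,V)$. Convexity and independence give

$$\gamma\le\mathbb E\min(U,V),\qquad \mathbb E[UV]=\prod_k\alpha_k. \tag{5}$$

Equality can be attained for any prescribed rational, finitely supported laws of the sizes and orientations. For each mode, place the possible stars on disjoint rows and columns, and multiply each by its probability. We call the resulting confusion matrix a *star forest*. By additivity over block diagonal sums, star forests satisfy $\alpha_k=\mathbb E[1/N_k]$ and $\gamma=\mathbb E\min(U,V)$.

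For $\alpha\in[\frac1{n+1},\frac1n]$, let $\langle\alpha\rangle$ denote a random variable with values in $\{\frac1{n+1},\frac1n\}$ and mean $\alpha$.

**Proposition 2.** *If $N$ is a random positive integer with $\mathbb E[1/N]=\alpha$, and $f$ is concave on $(0,1]$, then $\mathbb Ef(1/N)\le\mathbb Ef(\langle\alpha\rangle)$.*

*Proof.* Let $L$ be the affine function that agrees with $f$ at $\frac1{n+1}$ and $\frac1n$. No unit fraction lies strictly between these points, so $f(1/N)\le L(1/N)$. Taking expectations gives $\mathbb Ef(1/N)\le L(\alpha)=\mathbb Ef(\langle\alpha\rangle)$. □

*Proof. (Theorem 1)* Put $w=\min(U,V)$. If $w=1$, then $1-UV=0$. Otherwise $w\le1/2$, because $w$ is a unit fraction. In both cases

$$1-UV\le1-w^2=(1+w)(1-w)\le\tfrac32(1-w).$$

Taking expectations and using (5) gives $\mathrm{CE}_\times\le\frac32\mathrm{CE}$.

The constant $2/3$ is attained by Example 1, padded with modes that have a single cluster. The constant 1 is attained whenever only one mode is nontrivial. □

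*Proof. (Theorem 2)* For $d=2$ we have $\min(U,V)\le\min(1/N_1,1/N_2)$. The minimum is concave in each argument. Applying Proposition 2 twice in (5), we obtain

$$\gamma\le\mathbb E\min(\langle\alpha\rangle,\langle\beta\rangle),$$

where the two variables are independent.

Suppose $\alpha,\beta\in[\frac1{n+1},\frac1n]$. Then $\langle\alpha\rangle=1/n$ with probability $n(n+1)(\alpha-\frac1{n+1})$, and similarly for $\beta$. The minimum is $1/n$ when both variables equal $1/n$, and it is $1/(n+1)$ otherwise. This gives the first line in the definition of $\Phi$. In the remaining case a unit fraction separates $\alpha$ from $\beta$. The two variables are then ordered almost surely, and the expectation is $\min(\alpha,\beta)$.

Conversely, let $A_1$ be a forest of row stars with $1/N_1$ distributed as $\langle\alpha\rangle$. Let $A_2$ be a star forest with $1/N_2$ distributed as $\langle\beta\rangle$, in which the star is a column star with probability $t$, independently of its size. Then

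$$\gamma=t\,\Phi(\alpha,\beta)+(1-t)\alpha\beta.$$

Rational $t\in[0,1]$ give all the required values. □

*Proof. (Theorem 3)* We have $\min(U,V)\le\sqrt{UV}=\prod_kN_k^{-1/2}$, and Proposition 2 gives $\mathbb E N_k^{-1/2}\le\psi(\alpha_k)$. The upper bound follows from (5). The lower bound comes from product matchings.

For optimality, let $\alpha\in[\frac1{n+1},\frac1n]$. Let $A$ be the star forest in which $1/N$ is distributed as $\langle\alpha\rangle$ and the orientation is an independent fair coin. Write

$$\min(U,V)=\sqrt{UV}\,e^{-|\log(U/V)|/2}.$$

Given the sizes, $\log(U/V)$ is a sum of $d$ independent symmetric terms, each bounded by $\log(n+1)$. Its conditional mean absolute value is at most $\sqrt d\log(n+1)$. By Jensen's inequality,

$$\nu(A^{\otimes d})\ge\psi(\alpha)^d(n+1)^{-\sqrt d/2}.$$

Taking $d$th roots completes the proof. □

## Appendix 2: Proofs for Theorems 4 and 5

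Logarithms are natural. We write $H$ for entropy and $D$ for relative entropy. For a probability matrix $\Pi$ supported on the nonzero entries of $A$, with row and column marginals $p$ and $q$, set

$$G_\theta(A,\Pi)=\theta H(p)+(1-\theta)H(q)+\sum_{i,j}\Pi_{ij}\log a_{ij}.$$

Terms with coefficient zero are omitted throughout.

**Proposition 3.** *We have $\log F_\theta(A)=\max_\Pi G_\theta(A,\Pi)$. The marginals of any maximizer satisfy (4) with $F=F_\theta(A)$, with equality on the support of the maximizer. For $0<\theta<1$ these marginals are positive, and they are the only optimal vectors in (4).*

*Proof.* If $F,p',q'$ satisfy (4), then for every $\Pi$

$$G_\theta(A,\Pi)\le\log F-\theta D(p\|p')-(1-\theta)D(q\|q')\le\log F. \tag{6}$$

Now let $\Pi$ be a maximizer. Its directional derivative towards the point mass at a nonzero entry $(i,j)$ is

$$\log a_{ij}-\theta\log p_i-(1-\theta)\log q_j-G_\theta(A,\Pi).$$

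This is at most zero, so (4) holds with $\log F=G_\theta(A,\Pi)$. Together with (6), this proves the formula. The derivatives have mean zero under $\Pi$, so they vanish on its support.

For $0<\theta<1$, positivity follows from (4), because $A$ has no zero row or column. Uniqueness follows from (6). □

Thus $\log F_\theta(A)$ is a maximum of affine functions of $\theta$ with bounded slopes. In particular, it is convex and continuous.

**Proposition 4.** *Let $(X,Y)$ be a random position in a nonnegative matrix $B$, with marginal laws $\mu$ and $\mu'$. Then*

$$\nu(B)\ge\mathbb E\,\frac{b_{XY}}{\max(\mu(X),\mu'(Y))}.$$

*Proof.* The matrix $z_{xy}=\Pr(X=x,Y=y)/\max(\mu(x),\mu'(y))$, with $0/0=0$, is feasible in (2). □

*Proof. (Theorem 4)* A matching uses each row and column at most once. Hence (4) and Hölder's inequality give $\nu(A)\le F_\theta(A)$. Multiplying the inequalities (4) for the separate modes gives $\gamma\le\rho$.

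For the lower bound, fix a minimizing $\theta$. The function $\sum_kG_\theta(A_k,\Pi_k)$ is continuous, affine in $\theta$, and concave in $(\Pi_1,\dots,\Pi_d)$. By the minimax theorem, there are matrices $\Pi_k$ that form a saddle point together with $\theta$. Denote their marginals by $p_k,q_k$. Draw $(X_k,Y_k)$ from $\Pi_k$ independently, and put

$$\ell_k=\log\frac{p_k(X_k)}{q_k(Y_k)},\qquad R=\sum_k\ell_k.$$

The slope in $\theta$ at the saddle point is $\sum_k(H(p_k)-H(q_k))=-\mathbb ER$. Therefore

$$\mathbb ER=0\ \text{ if }0<\theta<1,\qquad \mathbb ER\ge0\ \text{ if }\theta=1,\qquad \mathbb ER\le0\ \text{ if }\theta=0. \tag{7}$$

Put $Z=R-\mathbb ER$. Propositions 3 and 4, followed by (7), give

$$\gamma\ge\rho\,\mathbb E\min\big(e^{\theta R},e^{-(1-\theta)R}\big)\ge\rho\,\mathbb Ee^{-|Z|}. \tag{8}$$

It remains to show that $Z$ is small with sufficient probability. Let $M=2Kd$. We have $\mathbb Ee^{\ell_k}\le\mathbb E[1/q_k(Y_k)]\le K$, and likewise $\mathbb Ee^{-\ell_k}\le K$. Since $x^2\le e^x+e^{-x}-2$, it follows that $1+\operatorname{Var}Z\le M$. By Cantelli's inequality, $\Pr(Z<1)$ and $\Pr(Z>-1)$ are both at least $1/M$. One of them is at least $1/2$.

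Replace $\ell_1,\dots,\ell_d$ by independent copies, one at a time. This produces variables $Z^{(0)},\dots,Z^{(d)}$, each distributed as $Z$. The first and last are independent, so with probability at least $1/(2M)$ we have $Z^{(0)}<1$ and $Z^{(d)}>-1$.

Let $b=\log(8M^2)>1$. By Markov's inequality, the probability that any of the $2d$ summands exceeds $b$ in absolute value is at most $4Kde^{-b}=1/(4M)$. So with probability at least $1/(4M)$, the sequence starts below $1$, ends above $-1$, and has steps of length at most $2b$. Such a sequence must visit $[-b,b]$. Hence

$$\Pr(|Z|\le b)\ge\frac1{4M(d+1)}\ge\frac1{4M^2}.$$

We conclude that $\mathbb Ee^{-|Z|}\ge1/(32M^4)\ge(5Kd)^{-4}$. □

*Proof. (Theorem 5)* We first show that $\theta\in\Theta(A)$ if and only if $F_\theta(A)=\nu(A)$. If $\theta\in\Theta(A)$, take $p_i=q_i=a_{ii}/\nu(A)$ in (4). Conversely, if (4) holds with $F=\nu(A)$, then

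$$\nu(A)=\sum_ia_{ii}\le\nu(A)\sum_ip_i^\theta q_i^{1-\theta}\le\nu(A).$$

For $0<\theta<1$, equality forces $p_i=q_i=a_{ii}/\nu(A)$. At an endpoint it forces the same identity for the one vector that appears in (4). In either case $\theta\in\Theta(A)$.

Consequently, $\rho=\prod_k\alpha_k$ if the intervals have a common point, and $\rho>\prod_k\alpha_k$ otherwise. Repeating every mode $r$ times replaces $\rho$ by $\rho^r$. Parts (a) and (b) now follow from Theorem 4.

The condition in (c) says that $F_0(A)=F_1(A)=\nu(A)$. Suppose it holds. A row star $\Sigma$ of size $n$ satisfies

$$\nu(A\otimes\Sigma)\le F_1(A)F_1(\Sigma)=\nu(A)/n.$$

A column star satisfies the same bound by way of $F_0$. Proposition 1 applied to $B$, together with convexity, gives $\nu(A\otimes B)\le\nu(A)\nu(B)$, and hence equality.

Conversely, let $B$ be a row star whose size $n$ is the number of rows of $A$. Every column of $A$ is repeated $n$ times in $A\otimes B$, so every row can be matched to its largest entry. Thus $\nu(A\otimes B)=F_1(A)/n$, and the product formula forces $F_1(A)=\nu(A)$. A column star forces $F_0(A)=\nu(A)$. □

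## Appendix 3: Proof for Theorem 6

All constants in this appendix depend only on $A$.

### Setup

The bound $\nu(A^{\otimes d})\le\rho_A^d$ always holds. If $\rho_A=\nu(A)$, product matchings attain it.

Otherwise, take the saddle point $(\theta,\Pi)$ for the single matrix $A$. Let $p,q$ be the marginals of $\Pi$, and use $\Pi$ in every mode. If $\theta=1$, then (7) and the first inequality of (8) give

$$\nu(A^{\otimes d})\ge\rho_A^d\Pr(R\ge\mathbb ER).$$

This probability is positive for each $d$. It equals 1 if $R$ is constant, and otherwise it tends to $1/2$ by the central limit theorem. The case $\theta=0$ is symmetric.

We may now assume $0<\theta<1$ and $\rho_A>\nu(A)$. Put $\ell_{ij}=\log(p_i/q_j)$, and let $T$ be the set of tight entries. The set $T$ contains the support of $\Pi$, so it meets every row and column.

By (7), $\ell$ has mean zero under $\Pi$. It is not identically zero on the support, since (8) with $d=1$ would then give $\nu(A)\ge\rho_A$. Hence the support contains entries $e_+,e_-$ with $\ell_{e_+}>0>\ell_{e_-}$.

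Tight entries satisfy $a_{ij}=\rho_Ap_ie^{-(1-\theta)\ell_{ij}}$. Therefore $A$ is row-flat exactly when the restriction of $\ell$ to $T$ depends only on the row. The analogous statement holds for columns. Define

$$s=\begin{cases}d^{-1/2}&\text{if $A$ is row-flat,}\\1&\text{otherwise,}\end{cases}\qquad t=\begin{cases}d^{-1/2}&\text{if $A$ is column-flat,}\\1&\text{otherwise,}\end{cases}\qquad z_0=\log\frac st.$$

We must show that $\nu(A^{\otimes d})$ has order $\rho_A^ds^\theta t^{1-\theta}$. For a row $x$ and a column $y$ of $A^{\otimes d}$, write

$$P(x)=\prod_kp_{x_k},\qquad Q(y)=\prod_kq_{y_k},\qquad R(x,y)=\log\frac{P(x)}{Q(y)}.$$

### Upper bound

Choose $\lambda\in(0,1)$ such that $a_{ij}\le\lambda\rho_Ap_i^\theta q_j^{1-\theta}$ outside $T$. Fix a matching in $A^{\otimes d}$. For integers $u\ge0$ and $z$, let $\mathcal M_{u,z}$ consist of its entries $(x,y)$ that have exactly $u$ non-tight coordinates and satisfy $R(x,y)\in[z,z+1)$. We claim that

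$$\sum_{\mathcal M_{u,z}}P(x)\le C(u+1)s,\qquad \sum_{\mathcal M_{u,z}}Q(y)\le C(u+1)t. \tag{9}$$

The rows of a matching are distinct, so the first sum is at most 1. This suffices unless $A$ is row-flat.

If $A$ is row-flat, then $\ell_{ij}=f(i)$ on $T$, where $f$ is nonconstant. On $\mathcal M_{u,z}$ we have $\sum_kf(x_k)=z+O(u+1)$. Under $P$, this is a sum of $d$ independent, identically distributed, bounded, nonconstant variables. By the Berry–Esseen theorem, it falls in such an interval with probability $O((u+1)/\sqrt d)$. This proves the first inequality of (9), and the second is symmetric.

We have $P^\theta Q^{1-\theta}=Pe^{-(1-\theta)R}=Qe^{\theta R}$. The weight of $\mathcal M_{u,z}$ is therefore at most a constant times

$$\rho_A^d\lambda^u(u+1)\min\big(se^{-(1-\theta)z},\,te^{\theta z}\big)=\rho_A^ds^\theta t^{1-\theta}\,\lambda^u(u+1)\min\big(e^{-(1-\theta)(z-z_0)},\,e^{\theta(z-z_0)}\big).$$

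Summing over $u$ and $z$ gives $O(\rho_A^ds^\theta t^{1-\theta})$, uniformly in $z_0$.

### Lower bound

It suffices to treat large $d$. We construct a random entry $(X,Y)$ of $A^{\otimes d}$, with all coordinates tight, such that

$$R(X,Y)=z_0+O(1),\qquad \Pr(X=x)\le C\frac{P(x)}s,\qquad \Pr(Y=y)\le C\frac{Q(y)}t. \tag{10}$$

On the support of $(X,Y)$, the quantities $P(x)/s$ and $Q(y)/t$ then agree up to a constant factor. Both marginal probabilities are thus $O\big((P(x)/s)^\theta(Q(y)/t)^{1-\theta}\big)$. The entry itself equals $\rho_A^dP(x)^\theta Q(y)^{1-\theta}$, so Proposition 4 gives the lower bound.

Let $h=\lfloor\sqrt d\rfloor$ and $\tau=|T|$. For each $e\in T\setminus\{e_+,e_-\}$, choose an integer $n_e$ independently and uniformly from

$$\{\lceil d\Pi_e\rceil,\dots,\lceil d\Pi_e\rceil+h-1\}.$$

There are then unique integers $n_{e_+},n_{e_-}$ such that

$$\sum_{e\in T}n_e=d,\qquad z_0\le\sum_{e\in T}n_e\ell_e<z_0+\ell_{e_+}-\ell_{e_-}. \tag{11}$$

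Since $\sum_e\Pi_e\ell_e=0$ and $z_0=O(\log d)$, we have $n_e=d\Pi_e+O(h)$ for all $e\in T$. In particular, $n_{e_+}$ and $n_{e_-}$ are positive for large $d$. The array $n$ is uniform on a set of $h^{\tau-2}$ arrays.

Given $n$, let $(X,Y)$ be a uniformly random sequence of $d$ tight entries in which each $e$ occurs $n_e$ times. The first condition of (10) holds by (11).

To check the second condition, let $r$ be the number of rows of $A$. We count the possible arrays $n$ with a prescribed vector $m$ of row sums. Select one reference entry of $T$ in each row. The values of $n$ at the other $\tau-r$ entries determine $n$, and each has $O(h)$ possibilities. There are thus $O(h^{\tau-r})$ such arrays.

If $A$ is not row-flat, some row has a tight entry $e'$ whose value of $\ell$ differs from that of the reference entry $e$. Fix all non-reference values except $n_{e'}$. Increasing $n_{e'}$ by one changes the second sum in (11) by $\ell_{e'}-\ell_e\ne0$, so only $O(1)$ values of $n_{e'}$ are possible. The count improves to $O(h^{\tau-r-1})$.

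In both cases, the row sums equal $m$ with probability $O(h^{1-r}/s)$. Every possible $m$ is $dp+O(h)$. By Stirling's formula, the set of sequences $x$ with letter counts $m$ therefore has $P$-probability at least $ch^{1-r}$. Both $P$ and the law of $X$ are constant on this set. Hence $\Pr(X=x)\le CP(x)/s$. The same argument for columns completes (10). □

## Appendix 4: Proof for Theorem 7

*Proof. (Part (a))* We reduce from counting the perfect matchings of a bipartite graph, which is #P-hard [18]. As in [3], we extract the count from differences of function values.

Let the graph have edge set $E$, with $|E|=g\ge1$. Assign distinct primes to the vertices, and let $D$ be their product. Let $w_e$ be the product of the primes at the two ends of the edge $e$. For $x\subseteq E$, put $w(x)=\prod_{e\in x}w_e$, and let $W=w(E)$. Then $w(x)=D$ exactly when $x$ is a perfect matching.

For rational $z>0$, take as factors the row vectors $(1,w_e)$ for $e\in E$, the row vector $(1,z)$, and $g$ copies of $(1,1)^T$. Up to known normalizations, these are confusion matrices with $K=2$. Their Kronecker product has $2^g$ identical rows of length $2^{g+1}$. Its value of $\nu$ is the sum of the larger half of the entries of one row.

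These entries form pairs $\{zw(x),\,W/w(x)\}$, all with the same product $zW$. The larger half therefore consists of the larger member of each pair. So CE determines

$$f(z)=\sum_{x\subseteq E}\max\big(zw(x),\,W/w(x)\big).$$

The function $f$ is piecewise linear. The term for $x$ increases its slope by $w(x)$ at $z=W/w(x)^2$. All $w(x)$ are integers, so the values of $f$ at $W/(D+1)^2$, $W/D^2$, and $W/(D-1)^2$ determine the jump in slope at $W/D^2$. This jump is $D$ times the number of perfect matchings. □

*Proof. (Part (b))* It suffices to achieve relative error $9\eta$ for rational $\eta\in(0,1/2]$. Let $\Lambda=\sum_k\epsilon_k$. By Theorem 1,

$$\mathrm{CE}\ge\tfrac23(1-e^{-\Lambda})\ge\tfrac13\min(\Lambda,1).$$

*Case 1: $\Lambda\le\eta$.* In (5), $\min(U,V)=UV$ unless at least two stars have size greater than 1. Also $\Pr(N_k>1)\le2\epsilon_k$. Hence $\mathrm{CE}_\times-\mathrm{CE}\le2\Lambda^2\le6\eta\,\mathrm{CE}$, and we output $\mathrm{CE}_\times$.

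*Case 2: $\Lambda\ge2/\eta$.* By Theorem 3, $\mathrm{CE}_\times-\mathrm{CE}\le\gamma\le e^{-\Lambda/2}\le\eta\le3\eta\,\mathrm{CE}$. We again output $\mathrm{CE}_\times$.

*Case 3: $\eta<\Lambda<2/\eta$.* Put $\delta=\eta^2$. It suffices to compute $\gamma$ within $3\delta$.

Pad each $A_k$ to a square matrix with an optimal matching on the diagonal. Its off-diagonal entries then sum to $\epsilon_k$. Delete every off-diagonal entry that is at most $\delta$ times its original row sum or at most $\delta$ times its original column sum. Call the result $A_k'$.

An entry of $\bigotimes_kA_k$ that involves a deleted entry is at most $\delta$ times its own row sum or column sum. Any matching therefore has weight at most $2\delta$ on such entries, and

$$0\le\gamma-\nu\Big(\bigotimes_kA_k'\Big)\le2\delta.$$

Write $A_k'=D_k\oplus B_k$, where $D_k$ consists of the diagonal entries that have no surviving off-diagonal entry in their row or column. Each diagonal entry of $B_k$ is less than $1/\delta$ times some surviving off-diagonal entry in its row or column. Each off-diagonal entry serves at most two diagonal entries in this way. Writing $|\cdot|$ for the sum of the entries, we get

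$$|B_k|\le3\epsilon_k/\delta,\qquad |D_k|\le1-|B_k|.$$

By additivity over block diagonal sums,

$$\nu\Big(\bigotimes_kA_k'\Big)=\sum_{J\subseteq\{1,\dots,d\}}\nu\Big(\bigotimes_{k\in J}B_k\Big)\prod_{k\notin J}|D_k|,$$

where the empty Kronecker product has $\nu=1$.

Let $L=\lceil6\eta^{-5}\rceil$, and consider independent events of probabilities $|B_k|$. The terms in which $J$ has more than $L$ elements sum to at most the probability that more than $L$ of these events occur. By Markov's inequality, this is at most $3\Lambda/(\delta L)\le\delta$.

There are at most $(d+1)^L$ remaining terms. Each is an assignment problem of size at most $K^L$, which the Hungarian method solves in polynomial time. □

## References

[1] Y. Altuğ and A. B. Wagner. Refinement of the random coding bound. *IEEE Transactions on Information Theory*, 60(10), 2014.

[2] A. Avital, A. Kontorovich, R. Vershynin, and G. Zou. Total variation distance between product distributions: an analytic proxy. arXiv:2609.21049, 2026.

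[3] A. Bhattacharyya, S. Gayen, K. S. Meel, D. Myrisiotis, A. Pavan, and N. V. Vinodchandran. On approximating total variation distance. In *Proceedings of IJCAI*, 2023.

[4] P. Butkovič and M. Fiedler. Tropical tensor product and beyond. arXiv:1805.03174, 2018.

[5] I. Csiszár and G. Longo. On the error exponent for source coding and for testing simple statistical hypotheses. *Studia Scientiarum Mathematicarum Hungarica*, 6:181–191, 1971.

[6] J. Egerváry. Matrixok kombinatorius tulajdonságairól. *Matematikai és Fizikai Lapok*, 38:16–28, 1931.

[7] W. Feng, H. Guo, M. Jerrum, and J. Wang. A simple polynomial-time approximation algorithm for the total variation distance between two product distributions. *TheoretiCS*, 2, 2023.

[8] W. Feng, L. Liu, and T. Liu. On deterministically approximating total variation distance. In *Proceedings of SODA*, pages 1766–1791, 2024.

[9] J. A. Hartigan. Direct clustering of a data matrix. *Journal of the American Statistical Association*, 67(337):123–129, 1972.

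[10] M.-Y. Kao, T.-W. Lam, W.-K. Sung, and H.-F. Ting. A decomposition theorem for maximum weight bipartite matchings. *SIAM Journal on Computing*, 31(1):18–26, 2001.

[11] A. Kontorovich. On the tensorization of the variational distance. *Electronic Communications in Probability*, 30, 2025.

[12] W. Kumagai and M. Hayashi. Second-order asymptotics of conversions of distributions and entangled states based on Rayleigh-normal probability distributions. *IEEE Transactions on Information Theory*, 63(3), 2017.

[13] A. Lomet. *Sélection de modèle pour la classification croisée de données continues.* PhD thesis, Université de Technologie de Compiègne, 2012.

[14] A. Patrikainen and M. Meilă. Comparing subspace clusterings. Technical Report UW-CSE-2004-10-01, University of Washington, 2004.

[15] V. Robert, Y. Vasseur, and V. Brault. Comparing high-dimensional partitions with the Co-clustering Adjusted Rand Index. *Journal of Classification*, 38:158–186, 2021.

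[16] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*, Chapters 17–18. Springer, 2003.

[17] V. Strassen. Degeneration and complexity of bilinear maps: some asymptotic spectra. *Journal für die reine und angewandte Mathematik*, 413:127–180, 1991.

[18] L. G. Valiant. The complexity of computing the permanent. *Theoretical Computer Science*, 8(2):189–201, 1979.
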